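# Convergence rates for density estimators based on simulations with chosen inputs

Claude

*Autonomous unpublished manuscript*

A density on $[0,1]^d$ is estimated from $N$ runs of a simulator whose $k$ uniform inputs may be chosen freely. The simulator and its output density lie in sufficiently large Hölder balls of orders $r$ and $s$, where $1\le r<k/d$. We determine the minimax mean integrated squared error for the density and its derivatives, up to at most a logarithmic factor, for both fixed and sequential designs. Boundary corrected B-spline estimators attain the upper bounds. Independent sampling is rate optimal exactly when $k\ge r(2s+d)$, and sequential designs gain a power of $N$ over all fixed designs exactly when $2s+d>k+2r-2$.

*Keywords:* Minimax mean integrated squared error; Monte Carlo methods; Nonparametric density estimation; Splines

*AMS Subject Classifications:* 62G07, 62C20, 65C05

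## 1. Introduction

Many of the densities estimated in practice describe the output of a computer simulation. The distribution of light over a surface and the null distribution of a test statistic are two examples, and Masri and Redner [1] use both to motivate their boundary corrected B-spline estimator. Their analysis, like that of Redner [2, 3], treats the outputs as an independent sample. For a density of smoothness $s$ in $d$ dimensions, the mean integrated squared error (MISE) of a derivative of order $n$ is then limited to the classical rate $N^{-2(s-n)/(2s+d)}$.

A simulation, however, computes $X=g(U)$ from a vector $U$ of $k$ uniform random numbers, and the user controls these numbers. They can be stratified, replaced by quasi-Monte Carlo points, or chosen after earlier outputs have been inspected. The question behind the application is therefore how accurately the density can be recovered from $N$ runs by any method.

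Several upper bounds are known. Ben Abdellah *et al.* [4] combine kernel estimators with stratification and randomized quasi-Monte Carlo. For $d=1$, $s=2$ and coordinatewise monotone $g$, stratification gives a MISE of $O(N^{-2(k+1)/(3k)})$, which improves on $N^{-4/5}$ for $k\le4$. Faster rates are available when conditional densities can be computed [5, 6]. Ditkowski, Fibich and Sagiv [7] replace $g$ by a spline when its gradient is bounded away from zero, and Giles, Nagapetyan and Ritter [8] use a hierarchy of approximate simulators. Optimal rates are known for the related linear problems of integration [9] and parametric integration [10]. We know of no matching lower bounds for density estimation.

In this paper we find the optimal exponents when $g$ has smoothness $r$, with $1\le r<k/d$. No monotonicity or nondegeneracy is assumed. There are three regimes. In the first, no choice of inputs improves the rate of independent sampling. In the second, a design fixed in advance improves it and is optimal. In the third, every fixed design, and hence every randomized quasi-Monte Carlo design, loses a power of $N$ to a sequential one.

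The upper bounds combine a boundary correction in the spirit of [1] with control variates [9] and with two devices used for failure probabilities. These are dyadic refinement near a level set [11], and running the simulator only where an approximation is inconclusive [12]. Most of the work lies in the lower bounds, because a perturbation that hides information in $g$ will ordinarily destroy the smoothness of its output density. For the first two regimes we construct simulators that have exactly uniform output but are nearly flat on a set of fixed positive measure. They are volume preserving relatives of the singular maps of Whitney [13] and Kaufman [14]. For the third regime we route probability mass, on many scales, around the places that a method has inspected.

Section 2 introduces the estimators, and sections 3 and 4 state the results. The lemmas are collected in section 5. The upper and lower bounds are proved in sections 6 and 7, and section 8 describes what remains open.

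## 2. The B-spline density estimator with chosen inputs

Distances are measured in the maximum norm. For $t>0$, put $t_0=\lceil t\rceil-1$. Let $\|F\|_t$ be the largest supremum norm of a derivative of $F$ of order at most $t_0$, plus the largest $(t-t_0)$-Hölder constant of a derivative of order $t_0$. Thus $t=1$ corresponds to Lipschitz functions. We often use the elementary fact that, on a cube and for $0<\lambda\le1$,

$$
|\partial^\beta F|\le\epsilon\lambda^{-|\beta|}\ \text{ for }|\beta|\le\lceil t\rceil
\quad\Longrightarrow\quad \|F\|_t\le C\epsilon\lambda^{-t}. \tag{1}
$$

Let $U$ be uniform on $[0,1]^k$. A *simulator* is a map $g:[0,1]^k\to[0,1]^d$, and $f=f_g$ denotes the density of $g(U)$ on $[0,1]^d$. Define

$$
\mathcal G=\{g:\ \|g\|_r\le L,\ \|f_g\|_s\le L\}.
$$

The density need not vanish at the boundary.

Fix an integer $m\ge\max(r,s)+3$, and let $\mathcal N$ be the normalized B-spline with knots $0,1,\dots,m$ [15]. Let $1/h\ge m$ be an integer and put $B_i(x)=\prod_a\mathcal N(x_a/h-i_a)$. Given a bounded probability density $\phi$ supported in $[0,1]^d$, define

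$$
\phi_j(x)=h^{-d}\phi(x/h-j),\qquad \mu_j=\int f\phi_j,\qquad j\in\{0,\dots,1/h-1\}^d.
$$

For each $B_i$ that does not vanish on $[0,1]^d$, choose a cubical block $W_i$ of $m^d$ such indices $j$, as near to $i$ as possible. Let $\mathcal P$ be the space of polynomials of degree less than $m$ in each variable.

**LEMMA 1** *There are unique numbers $c_{ij}$, $j\in W_i$, such that $\sum_jc_{ij}\int P\phi_j$ is the coefficient of $B_i$ in $P$ for every $P\in\mathcal P$. They are bounded uniformly in $i$ and $h$.*

*Proof* Rescale to $h=1$. The map $P\mapsto\int P(\cdot+x)\phi(x)\,dx$ adds to $P$ a combination of its derivatives, so it is a bijection of $\mathcal P$. A member of $\mathcal P$ is determined by its values on $W_i$. The functionals $\int P\phi_j$ therefore form a basis of the dual of $\mathcal P$. The coefficients depend only on the position of $W_i$ relative to $i$, for which there are boundedly many possibilities. ■

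Given estimates $\hat\mu_j$, the density estimator is

$$
\hat f(x)=\sum_i\Big(\sum_{j\in W_i}c_{ij}\hat\mu_j\Big)B_i(x). \tag{2}
$$

We obtain the $\hat\mu_j$ in three ways. On any input cube of side $H$, tensor product interpolation at $m^k$ equally spaced points gives a polynomial $\tilde g$ with $|g-\tilde g|\le\delta$, where $\delta=CH^r$ is known. Put $N'=\lfloor N/2\rfloor$.

*Design A.* Average $\phi_j(g(U_l))$ over $N$ independent uniform inputs.

*Design B.* Take $\phi$ to be Lipschitz on $\mathbb R^d$. Construct $\tilde g$ on every cube of a grid of side $H$, draw $N'$ independent uniform inputs, and set

$$
\hat\mu_j=\int\phi_j(\tilde g(u))\,du+\frac1{N'}\sum_{l=1}^{N'}\big\{\phi_j(g(U_l))-\phi_j(\tilde g(U_l))\big\}.
$$

*Design C.* Take $\phi$ to be the indicator of $[0,1]^d$, so that $h^d\mu_j$ is the probability of a bin. Let $\mathcal W$ be the set of points having a coordinate in $h\mathbb Z$. Call a dyadic input cube of side $\lambda$ *active* if the value of $g$ at its centre is within $kL\lambda$ of $\mathcal W$. Starting from $[0,1]^k$, subdivide active cubes until the side is $H$, and construct $\tilde g$ on the active cubes of that side. Let $\mathcal U$ be the part of these cubes on which $\tilde g$ is within $\delta$ of $\mathcal W$.

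For $r\ge1$ the map $g$ is $kL$-Lipschitz, so the bin containing $g(u)$ is now known for every $u\notin\mathcal U$. Draw $N'$ independent uniform points of $\mathcal U$ and set

$$
\hat\mu_j=\int_{\mathcal U^c}\phi_j(g(u))\,du+\frac{|\mathcal U|}{N'}\sum_{l=1}^{N'}\phi_j(g(U_l)).
$$

The last term is omitted if $|\mathcal U|=0$.

## 3. Assumptions and main results

The following assumptions are in force for the rest of the paper.

**ASSUMPTION 1** *The parameters satisfy $k>d\ge1$ and $r\ge1$, and $\alpha$ is a multi-index of order $n$ with $0\le n<s$.*

**ASSUMPTION 2** *The radius satisfies $L\ge L_0$, where $L_0=L_0(k,d,r)\ge3$ is a sufficiently large constant.*

A *sequential method* chooses each of $N$ inputs as a measurable function of a random seed and the earlier outputs. It then returns an estimate $\hat e$ of $\partial^\alpha f_g$, which need not be a spline. The method has a *fixed design* if the inputs depend on the seed alone. Only runs of $g$ are counted. Define

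$$
R_N^{\rm seq}=\inf\ \sup_{g\in\mathcal G}E\int_{[0,1]^d}(\hat e-\partial^\alpha f_g)^2,
$$

with the infimum over sequential methods. Define $R_N^{\rm fix}\ge R_N^{\rm seq}$ in the same way for fixed designs.

Positive constants $c$ and $C$, and those implicit in $\asymp$, may depend on $k,d,r,s,m$ and $L$. All statements are for sufficiently large $N$. Put $T=2s+d$ and

$$
\gamma_1=\frac1T,\qquad
\gamma_2=\frac{k+2r}{k(T+2)},\qquad
\gamma_3=\frac{k-1+2r}{(k-1)(T+2)+2r},
$$

$$
\gamma_{\rm fix}=\max(\gamma_1,\gamma_2),\qquad
\gamma_{\rm seq}=\max(\gamma_1,\gamma_2,\gamma_3).
$$

The difference $\gamma_2-\gamma_1$ has the sign of $rT-k$. Each of $\gamma_3-\gamma_2$, $1/k-\gamma_2$ and $1/k-\gamma_3$ has the sign of $T-(k+2r-2)$. Hence

$$
\gamma_{\rm seq}=\begin{cases}
\gamma_1,& T\le k/r,\\
\gamma_2,& k/r\le T\le k+2r-2,\\
\gamma_3,& T\ge k+2r-2.
\end{cases}
$$

**THEOREM 1** *The risks satisfy*

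$$
R_N^{\rm fix}\le CN^{-2(s-n)\gamma_{\rm fix}},\qquad
R_N^{\rm seq}\le CN^{-2(s-n)\gamma_{\rm seq}}.
$$

*In each case the derivatives of one estimator of the form (2) attain the bound simultaneously for all $|\alpha|<s$.*

**THEOREM 2** *Suppose that $r<k/d$. If $T\le k+2r-2$, then $\gamma_{\rm fix}=\gamma_{\rm seq}$ and*

$$
R_N^{\rm fix}\ge R_N^{\rm seq}\ge cN^{-2(s-n)\gamma_{\rm seq}}.
$$

*If $T>k+2r-2$, then*

$$
R_N^{\rm fix}\ge\frac{N^{-2(s-n)\gamma_{\rm fix}}}{(\log N)^C},\qquad
R_N^{\rm seq}\ge\frac{N^{-2(s-n)\gamma_{\rm seq}}}{(\log N)^C}.
$$

Since $rT\le k$ implies $r<k/d$, the first part of the following consequence needs no upper bound on $r$.

**COROLLARY 1** *The classical rate $N^{-2(s-n)/(2s+d)}$ is minimax among all sequential methods if and only if $k\ge r(2s+d)$. For $r<k/d$, sequential methods improve on fixed designs by a power of $N$ if and only if $2s+d>k+2r-2$.*

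For example, take a Lipschitz simulator and $d=1$, $s=2$, $n=0$. The optimal exponents of $1/N$ are as follows.

| Design | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| Fixed | 8/7 | 20/21 | 6/7 | 4/5 |
| Sequential | 4/3 | 1 | 20/23 | 4/5 |

## 4. Auxiliary results

In the third regime the restriction on $r$ can be relaxed.

**THEOREM 3** *If $T\ge k+2r-2$, then $R_N^{\rm fix}\ge N^{-2(s-n)\gamma_2}(\log N)^{-C}$.*

**THEOREM 4** *If $T\ge k+2r-2$ and $r(d-1)\le k-1$, then*

$$
R_N^{\rm seq}\ge cN^{-2(s-n)\gamma_3}(\log N)^{-14}.
$$

*When $d=1$, the logarithm may be omitted.*

These contain the second part of Theorem 2, because $1\le r<k/d$ implies $r(d-1)<k-1$.

## 5. Preliminary lemmas

Write an input as $(y,v)\in[0,1]^d\times[0,1]^{k-d}$, and let $g_0(y,v)=y$. We specify perturbations of $g_0$ through their inverses in $y$. This will make the output density exactly linear in the perturbation.

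**LEMMA 2** *Let $\psi:\mathbb R^d\times[0,1]^{k-d}\to\mathbb R^d$ be of class $C^{\lceil r\rceil}$ and vanish for $x\notin(0,1)^d$. Suppose that $|\partial^\beta\psi|\le\epsilon\lambda^{-|\beta|}$ for $|\beta|\le\lceil r\rceil$, with $\epsilon/\lambda$ sufficiently small. Then the equation $y=x+\psi(x,v)$ defines a simulator $x=g^\psi(y,v)$, and*

$$
|\partial^\beta(g^\psi-g_0)|\le C\epsilon\lambda^{-|\beta|}\quad(|\beta|\le\lceil r\rceil),\qquad
f_{g^\psi}(x)=\int\det(I+\nabla_x\psi(x,v))\,dv .
$$

*If $\nabla_x\psi$ has rank at most one, the determinant equals $1+\operatorname{div}_x\psi$.*

*Proof* For each $v$, the map $\psi(\cdot,v)$ is a contraction. So $x\mapsto x+\psi(x,v)$ is a diffeomorphism of $\mathbb R^d$. It fixes the complement of the cube and hence preserves the cube. After rescaling to $\lambda=1$, the implicit function theorem bounds the derivatives of $g^\psi$ of orders $1$ to $\lceil r\rceil$. The identity $g^\psi-g_0=-\psi(g^\psi,v)$ then gives the stated estimate. The density follows by changing variables for each $v$. ■

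By the same argument, a perturbation supported over a smaller output cube preserves that cube. Perturbations over nonoverlapping cubes, or over disjoint sets of $v$, therefore act separately.

Next is a form of Assouad's lemma [16] for chosen inputs. The *record* of a method consists of its seed and everything it has observed.

**LEMMA 3** *Fix a method and a compactly supported function $\eta\not\equiv0$ of class $C^{\lceil s\rceil}$. Let $\eta_b(x)=\eta((x-x_b)/h)$, $b=1,\dots,D$, have nonoverlapping supports in $[0,1]^d$, where $D\asymp h^{-d}$. Let the pairs $(\sigma_b,z_b)$ be independent, where $\sigma_b$ is a fair bit and $z_b$ has conditional law $\Pi_{\sigma_b}$. Suppose that $z_1,\dots,z_D$ determine $g\in\mathcal G$ and that the following hold.*

(i) *$f_g=f_*+\theta\sum_b\sigma_b\eta_b$ for a fixed function $f_*$.*

(ii) *Each input $u$ is assigned in advance to an index $b$, and $g(u)$ depends only on $z_b$.*

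(iii) *There is an integer $q\ge4N/D$ with this property. For every $b$, stop the method just before its $(q+1)$st run assigned to $b$. Then the laws of its record given $\sigma_b=0$ and $\sigma_b=1$ are within $1/4$ in total variation.*

*Then the MISE of the method, averaged over $g$, is at least $c\theta^2h^{-2n}$.*

*Proof* Let $P_{b0}$ and $P_{b1}$ be the conditional laws of the complete record, and let $N_b$ count the runs assigned to $b$. The stopped and complete records agree on $\{N_b\le q\}$. Hence

$$
\int\min(dP_{b0},dP_{b1})\ge\Pr(N_b\le q)-\tfrac14 .
$$

Since $\sum_b\Pr(N_b>q)\le N/q\le D/4$, the left sides sum to at least $D/2$. The averaged squared error on the support of $\eta_b$ is at least

$$
\tfrac14\theta^2\int(\partial^\alpha\eta_b)^2\int\min(dP_{b0},dP_{b1}).
$$

Finally, $\int(\partial^\alpha\eta_b)^2=h^{d-2n}\int(\partial^\alpha\eta)^2$, and the last integral is positive because $\eta$ has compact support. ■

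We say that $g$ *projects* an axis parallel box onto the cube $x_0+h[0,1]^d$ if the box has an affine parametrization by $(y,v)\in[0,1]^k$ in which $g=x_0+hy$. The next lemma adapts Bakhvalov's method of random signs [9].

**LEMMA 4** *Let $g_*$ be a smooth simulator with uniform output and $\|g_*\|_r\le L-1$. Suppose that it projects $D\asymp h^{-d}$ nonoverlapping boxes, of common volume $\asymp h^d$, onto nonoverlapping cubes of side $h$. Suppose that each box is cut, in its $v$ directions only, into $M$ congruent cells with all sides at least $cH$. Here $H\le1$, $M$ is even, and $1024\lceil4N/D\rceil\le M\le CNh^d$. Then*

$$
R_N^{\rm seq}\ge ch^{-2n}\min\Big\{h^{2s},\ \frac1{Nh^d},\ \frac{H^{2r}}{Nh^{d+2}}\Big\}. \tag{3}
$$

*Proof* Fix smooth probability densities $\varphi_0$ and $\varphi$ with compact supports in $(0,1)^d$ and $(0,1)^{k-d}$. Give each cell a sign $\omega$. In the normalized coordinates of the cell and its image, replace $g_*$ by $g^\psi$, where

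$$
\psi(x,v)=\tau\omega\,\varphi_0(x)\varphi(v)e_1,\qquad
\tau=c_1\min\{1,\ H^r/h,\ h^s\sqrt M\}.
$$

Lemma 2 and (1) give $\|g-g_*\|_r\le C\tau hH^{-r}\le1$ when $c_1$ is small.

Let $S=2\lceil\sqrt M\rceil$. Under $\Pi_\sigma$, let the $M$ signs in a box be uniformly distributed subject to having sum $\sigma S$. By Lemma 2, condition (i) of Lemma 3 holds with $f_*=1$, $\eta=\partial_1\varphi_0$ and $\theta\asymp\tau/\sqrt M$. Since $\theta\le Cc_1h^s$, we have $g\in\mathcal G$ for small $c_1$. Condition (ii) is clear.

Take $q=\lceil4N/D\rceil$, and let a run reveal the sign of its cell. Suppose that $i<q$ signs of a box have been seen, of which $i_+$ are positive. A new sign is positive with probability

$$
\frac{M/2+\sigma S/2-i_+}{M-i}.
$$

The two probabilities lie in $[1/3,2/3]$ and differ by at most $S/M\le4/\sqrt M$. Their Kullback–Leibler divergence is at most $72/M$. By the chain rule, the divergence of the stopped records is at most $72q/M<1/8$. Pinsker's inequality gives (iii), and Lemma 3 gives (3). ■

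To apply Lemma 4 with cells much wider than their images, we need a simulator that is nearly flat on a large set.

**LEMMA 5** *Let $r<k/d$. For each $j\ge0$ there is a smooth simulator $g_j$ with uniform output and $\|g_j\|_r\le L_1(k,d,r)$ that has the following property. It projects $2^{dj}$ nonoverlapping congruent boxes, with all sides $\asymp\lambda_j=2^{-dj/k}$, onto nonoverlapping cubes of common side $\asymp2^{-j}$.*

*Proof* Begin with $g_0$ and the whole input cube. At stage $j$, the map $g_j$ will depend within each box on the coordinates numbered $dj+1,\dots,dj+d$ modulo $k$. Bisect each box in these coordinates. Each of the $2^d$ parts is projected onto its own subcube of the image.

Put $\epsilon_j=(j+2)^{-2}$. For a part $Q$, let $Q'$ be $Q$ shrunk about its centre by the factor $1-\epsilon_j$. Lemma A1 in Appendix A, transferred affinely to $Q$, gives a volume preserving diffeomorphism $R_Q$ of $Q$ that is the identity near $\partial Q$. On $Q'$ it permutes the normalized coordinates, up to signs, in any prescribed way. Choose the permutation so that $g_j\circ R_Q$ depends within $Q'$ on the next $d$ coordinates in cyclic order.

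Set $g_{j+1}=g_j\circ R_Q$ on each $Q$ and $g_{j+1}=g_j$ elsewhere, and take the sets $Q'$ as the new boxes. The output distribution is unchanged. After $j$ stages each coordinate has been bisected $dj/k+O(1)$ times, and $\prod(1-\epsilon_j)>0$. This gives the stated sizes.

Since $g_j$ is affine on $Q$, with image of side at most $2^{-j}$, Lemma A1 and (1) give

$$
\|g_{j+1}-g_j\|_r\le C\epsilon_j^{-C}2^{-j}\lambda_j^{-r}=C(j+2)^{2C}2^{-j(1-rd/k)}.
$$

The constants depend only on $k,d,r$, and these bounds are summable. ■

When $r<k/d$ we require $L_0\ge L_1+1$.

The last lemma rests on the familiar principle that adaptive linear observations give no advantage under a Gaussian prior; see [17, 18]. From now on $\ell=\log N$.

**LEMMA 6** *Let $A$ be a linear map on $\mathbb R^{\mathcal I}$, where $|\mathcal I|\le N^C$. Given $\theta$ and $F$, call $S\subset\mathcal I$ avoidable if $Az=\theta F$ has a solution that vanishes on $S$ and has Euclidean norm at most $1/8$. Suppose that the empty set is avoidable. Then there are laws $\Pi_0$ and $\Pi_1$ on $[-\ell,\ell]^{\mathcal I}$ with two properties.*

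(a) *Under $\Pi_\sigma$ we have $Az=\sigma\theta F$.*

(b) *Suppose that a randomized procedure reads coordinates of $z\in[-\ell,\ell]^{\mathcal I}$ sequentially, and that the set it reads is always avoidable. Then the laws of its record under $\Pi_0$ and $\Pi_1$ are within $1/4$ in total variation.*

*Proof* Let $z^*$ be the solution of least norm, and let $Z$ be standard Gaussian on $\ker A$. First compare $Z$ with $Z+z^*$, extending the procedure by letting it clip the values read to $[-\ell,\ell]$.

Let $\kappa(S)$ be the divergence between the two marginal laws on $S$. If $z_S$ is a solution showing that $S$ is avoidable, then $z^*-z_S$ lies in $\ker A$ and agrees with $z^*$ on $S$. Its norm is at most $1/8$, because $z^*\perp\ker A$. Hence $\kappa(S)\le1/128$.

Given the coordinates in $S$, the two conditional laws of a further coordinate $\iota$ are normal with a common variance. Neither this variance nor the difference of the means depends on the values observed. The conditional divergence therefore equals $\kappa(S\cup\{\iota\})-\kappa(S)$. These increments telescope along every path of the procedure. So the records have divergence at most $1/128$ and total variation distance at most $1/16$.

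Each coordinate has variance at most one and mean at most $1/8$ in absolute value. Both laws thus give $[-\ell,\ell]^{\mathcal I}$ probability $1-o(1)$. Conditioning on this cube gives $\Pi_0$ and $\Pi_1$. ■

## 6. Integrated squared bias and variance

*Proof of Theorem 1* Fix $x\in[0,1]^d$, and let $P$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil s\rceil-1$. By Lemma 1,

$$
\partial^\alpha(\hat f-f)(x)=\sum_i\sum_{j\in W_i}c_{ij}\Big(\hat\mu_j-\int P\phi_j\Big)\partial^\alpha B_i(x).
$$

Boundedly many terms are nonzero. In each of them, $|\mu_j-\int P\phi_j|\le Ch^s$ and $|\partial^\alpha B_i|\le Ch^{-n}$. All three designs give unbiased $\hat\mu_j$. Therefore

$$
E\int(\partial^\alpha\hat f-\partial^\alpha f)^2\le Ch^{-2n}\Big(h^{2s}+\max_j\operatorname{Var}\hat\mu_j\Big), \tag{4}
$$

and it suffices to bound the variances by $Ch^{2s}$.

*Design A:* Since $f\le L$, the variance is at most $C/(Nh^d)$. Take $h\asymp N^{-\gamma_1}$.

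*Design B:* We need this design only when $\gamma_2\ge\gamma_1$. Take $h\asymp N^{-\gamma_2}$, and take $H\asymp N^{-1/k}$ so that $\tilde g$ costs at most $N/2$ runs. Then $(\delta/h)^2\asymp Nh^T\le C$.

The difference $\phi_j(g(U))-\phi_j(\tilde g(U))$ is at most $C\delta h^{-d-1}$ in absolute value. It vanishes unless $g(U)$ is within $\delta$ of the support of $\phi_j$, an event of probability at most $Ch^d$. Hence

$$
\operatorname{Var}\hat\mu_j\le\frac{C\delta^2}{Nh^{d+2}}\le Ch^{2s}.
$$

*Design C:* Since $f\le L$, the probability that $g(U)$ is within $t$ of $\mathcal W$ is at most $Ct/h$. An active cube of side $\lambda$ is mapped to within $2kL\lambda$ of $\mathcal W$, so there are at most $C\lambda^{1-k}/h$ such cubes. As $k\ge2$, the subdivision and interpolation together cost at most $CH^{1-k}/h$ runs. Take $h\asymp N^{-\gamma_3}$, so that $Nh\to\infty$. Choose a dyadic $H\asymp(Nh)^{-1/(k-1)}$ for which this cost is at most $N/2$.

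On $\mathcal U$, the map $g$ is within $2\delta$ of $\mathcal W$. Thus $|\mathcal U|\le C\delta/h$, and the part of $\mathcal U$ mapped into a given bin has measure at most $C\delta h^{d-1}$. Consequently

$$
\operatorname{Var}\hat\mu_j\le\frac{C}{Nh^{2d}}\cdot\frac\delta h\cdot\delta h^{d-1}
\asymp\frac{(Nh)^{-2r/(k-1)}}{Nh^{d+2}}\asymp h^{2s}.
$$

Using the best available design in (4) proves the theorem. ■

## 7. Lower bounds

*Proof of Theorem 2* By section 4, only the case $T\le k+2r-2$ requires a separate argument. Put $\gamma=\max(\gamma_1,\gamma_2)$. Then $\gamma\ge1/k$, and $r<k/d$ gives $\gamma<1/d$. Let $H=N^{-1/k}$, and choose $j\ge0$ with

$$
2^j\asymp N^{(k\gamma-1)/(k-d)}.
$$

Since $\gamma<1/d$, we have $N^{-\gamma}=o(2^{-j})$. We can therefore cut the cubes of Lemma 5 into $D\asymp h^{-d}$ cubes of side $h\asymp N^{-\gamma}$, and cut the boxes accordingly.

Each resulting box has volume $\asymp h^d$. Its sides in the $y$ directions are $\asymp\lambda_j2^jh\asymp H$, and its other sides are $\asymp\lambda_j$. Hence $(\lambda_j/H)^{k-d}\asymp Nh^d\to\infty$. Cut each of the other sides into the same even number of equal parts, this number being a sufficiently large constant multiple of $(Nh^d)^{1/(k-d)}$ up to rounding. The cells have all sides $\asymp H$, and Lemma 4 applies with $g_*=g_j$.

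Because $\gamma\ge\gamma_1$ and $\gamma\ge\gamma_2$, the second and third terms of the minimum in (3) are at least $ch^{2s}$. Thus $R_N^{\rm seq}\ge ch^{2(s-n)}$. ■

The remaining proofs share some notation. Fix a power of two $K_*\ge m$. For powers of two $K\ge K_*$, define

$$
B_{K,i}(\xi)=\prod_a\mathcal N(K\xi_a-i_a),\qquad i\in\{0,\dots,K-1\}^d.
$$

These functions are supported in $[0,2]^d$, and $F=B_{K_*,0}$ is supported in $[0,1]^d$. We use the refinement relation

$$
\mathcal N(t)=2^{1-m}\sum_{l=0}^m\binom ml\mathcal N(2t-l). \tag{5}
$$

Consider a spline supported in $[0,1]^d$ whose coefficients lie in $[0,1]$. When $K$ is doubled, (5) keeps its coefficients in $[0,1]$ and multiplies the number of nonzero ones by at most $(m+1)^d$. In particular, $F$ has coefficients in $[0,1]$ for every $K$.

For a cube $Q$ in the $v$ variables, $\varphi_Q$ is the function $\varphi$ of Lemma 4 transferred to $Q$ without change of height. Thus $\int\varphi_Q=|Q|$.

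*Proof of Theorem 3* We first hide the level sets of the simulator by random shifts. Take $h\asymp N^{-\gamma_2}$ with $1/(4h)$ an integer, and take $H$ with

$$
H^k\asymp N^{-1}\ell^{-2-(r+1)d}.
$$

Since $\gamma_2\le1/k$, we can arrange that $K=h/H$ is a power of two with $K\ge K_*$.

Let $\chi$ be smooth, compactly supported in $(0,1)^d$, and equal to one near $\Gamma=[1/4,3/4]^d$. Cut the $v$ cube into $p=\lceil\ell\rceil$ equal slabs along its first coordinate. Let $\zeta_\nu(v)$ be a smooth function supported in slab $\nu$ and equal to one on its middle half, with $|\partial^\beta\zeta_\nu|\le Cp^{|\beta|}$. Draw $t_1,\dots,t_p$ independently and uniformly from $[0,\epsilon]^d$, where $\epsilon=\ell^{-r-1}$.

Let $g_*$ be the simulator that Lemma 2 associates with $\chi(x)\sum_\nu t_\nu\zeta_\nu(v)$. Then $\|g_*-g_0\|_r=o(1)$. Its density is $f_*=1+\bar t\cdot\nabla\chi$, where $|\bar t|\le C\epsilon$.

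Place $M\asymp H^{d-k}/\ell$ disjoint cubes $Q$ of side $H$ in the middle half of each slab. Divide $\Gamma$ into bins of side $2h$. In the bin with lower corner $x_b$, write $\xi=(x-x_b)/h$ and set

$$
\psi(x,v)=\frac{H^r}{\ell^2}\sum_{i,Q}z_{i,Q}B_{K,i}(\xi)\varphi_Q(v)e_1,\qquad |z_{i,Q}|\le\ell .
$$

Each bin has its own vector $z$. Define $g(y,v)=g^\psi(g_*(y,v),v)$.

On the middle half of slab $\nu$, the inverse of $g_*(\cdot,v)$ restricts on $\Gamma$ to translation by $t_\nu$. So on each slab $g-g_*$ is a translate of $g^\psi-g_0$, and Lemma 2 gives $\|g-g_*\|_r=o(1)$. For the same reason, $f_g=f_*$ outside $\Gamma$, while on each bin

$$
f_g=f_*+(\partial_1Az)(\xi),\qquad
Az=w\sum_{i,Q}z_{i,Q}B_{K,i},\qquad w=\frac{H^{r+k-d}}{h\ell^2}.
$$

Condition on the seed, so that the inputs are fixed. Since $|\psi|\le H$, a run at $(y,v)$ in slab $\nu$ involves $z_{i,Q}$ only if $v\in Q$ and $|y-t_\nu-x_b-Hi|\le CH$. Call such a coordinate *read*. For given $b$, $i$ and $\nu$, the expected number of read coordinates is at most

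$$
CN(H/\epsilon)^d\le CM/\ell .
$$

The probability that more than $M/2$ are read is therefore at most $C/\ell$, and these events are independent for different $\nu$. With probability at least $1-H^{-d}(C/\ell)^p\ge1/2$, every pair $(b,i)$ has at least $M/2$ unread coordinates.

Fix shifts with this property, and write $F=\sum c_iB_{K,i}$. In each bin, divide $\theta c_i/w$ equally among the unread coordinates with index $i$. This solves $Az=\theta F$, and

$$
\sum z_{i,Q}^2\le\frac{2\theta^2K^d}{w^2M}\le C\theta^2\ell^5h^{d+2}H^{-2r-k}\le\theta^2\ell^Ch^{-2s}.
$$

The read set is thus avoidable for $\theta=h^s\ell^{-C'}$ with $C'$ large. The laws in Lemma 6 give $g\in\mathcal G$, and Lemma 3 applies with $\eta=\partial_1F$ and $q=N$. Averaging over the shifts and the seed completes the proof. ■

*Proof of Theorem 4* Take $h\asymp N^{-\gamma_3}$ with $1/(4h)$ an integer, and put $H=(Nh)^{-1/(k-1)}$. Since $\gamma_3\le1/k$,

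$$
H\le Ch,\qquad Nh^d\to\infty,\qquad \frac{H^{2r}}{Nh^{d+2}}\asymp h^{2s}. \tag{6}
$$

If $d=1$, apply Lemma 4 to $g_0$, cutting the preimage of each interval of length $h$ into $M\asymp Nh$ cells whose other sides are $\asymp H$. Then (3), (6) and $\gamma_3\ge\gamma_1$ give the result without a logarithm. We now assume that $d\ge2$ and proceed in three steps.

*The simulators:* Divide $[0,1]^d$ into $D$ bins of side $4h$, and put $q=\lceil4N/D\rceil\asymp Nh^d$. We describe the perturbation in one bin, using the coordinates $\xi=(x-x_b)/h\in[0,4]^d$.

Choose a power of two $K_0\ge K_*$ with $h/K_0\asymp H$. Put $K_j=2^jK_0$ and $H_j=h/K_j$, and let $J\le C\ell$ be the first index with $H_J\le N^{-2}$. Divide the $v$ cube into equal slabs, one for each level $j\le J$ and direction $a\le d$. Place $M_j\asymp H_j^{d-k}/\ell$ disjoint cubes $Q$ of side $H_j$ in slab $(j,a)$. In sums over $Q$, the letters $j$ and $a$ refer to the slab containing $Q$.

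A *line* $\Lambda$ of level $j$ and direction $a$ consists of $K_j$ points of $\{0,\dots,K_j-1\}^d$ that differ only in coordinate $a$. Its Haar functions $\chi_I$ are the constant $1$ and, for each dyadic interval with at least two points, the function equal to $+1$ and $-1$ on the two halves. Parametrize arrays $c$ on $\Lambda$ by the coefficients $\hat c_I=K_j^{-1}\sum_ic_i\chi_I(i)$. Then

$$
\sum_I\hat c_I^{\,2}\le C\ell\Big(K_j^{-1}\sum_i|c_i|\Big)^2,\qquad
\max_t\Big|\sum_{i_a\le t}c_i\Big|\le C\ell K_j\max_I|\hat c_I|. \tag{7}
$$

Indeed, there are $O(\ell)$ interval lengths, the intervals of one length are disjoint, and at most one of them contributes to a given partial sum.

The coordinates of $z$ are numbers $z_{\Lambda,Q,I}\in[-\ell,\ell]$, where $\Lambda$ and $Q$ have the same level and direction. Let $\rho_Q=\sum_ic_{Q,i}B_{K_j,i}$ be the spline whose array on each such line has coefficients $z_{\Lambda,Q,I}$. Let $\mathcal J_a$ denote integration from $-\infty$ in $\xi_a$. Put $\Delta_aG(\xi)=G(\xi)-G(\xi-2e_a)$ and $\Delta=\Delta_1\cdots\Delta_d$. Define

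$$
\psi(x,v)=\sum_Q\frac{H_j^r}{\ell^4}\,\varphi_Q(v)\,(\Delta\mathcal J_a\rho_Q)(\xi)\,e_a .
$$

The factor $\Delta_a$ ensures that each term vanishes outside the bin.

By (7), the partial sums of $c_Q$ along lines of direction $a$ are at most $C\ell^2K_j$, and hence so are its entries. It follows that $|\partial^\beta\mathcal J_a\rho_Q|\le C\ell^2K_j^{|\beta|}$ for $|\beta|\le\lceil r\rceil$. On slab $(j,a)$ we obtain $|\partial^\beta\psi|\le C\ell^{-2}H_j^{r-|\beta|}$.

Let $g$ be the simulator obtained by making these perturbations in all bins. Applying Lemma 2 and (1) to each of the $O(\ell)$ slabs gives $\|g-g_0\|_r\le C/\ell$. For each $v$, at most one component of $\psi$ is nonzero. So on the bin

$$
f_g=1+(\Delta Az)(\xi),\qquad Az=\sum_Qw_j\rho_Q,\qquad w_j=\frac{H_j^{r+k-d}}{h\ell^4}. \tag{8}
$$

If $v\in Q$, then $g(y,v)$ differs from $y$ only in coordinate $a$. It is therefore determined by the vectors $z_{\Lambda,Q,\cdot}$ for boundedly many lines $\Lambda$, and these lines are determined by $(y,v)$. Thus $q$ runs can be simulated by reading all coordinates of at most $Cq$ pairs $(\Lambda,Q)$.

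*Avoiding the coordinates read:* Fix any collection of at most $Cq$ pairs. Call a line of level $j$ *blocked* if it occurs in more than $M_j/2$ of them. The number of blocked lines of level $j$ is at most

$$
Y_j=C\ell qH_j^{k-d}.
$$

We have $Y_J<1/2$. Also $qH^{k-1}\asymp h^{d-1}$, so that $Y_0\ge K_0^{d-1}$.

We now write $F$ as a sum of splines carried by unblocked lines. At level $j$ there will be a remainder $F_j\le F$ with coefficients in $[0,1]$. The set $E_j$ of its nonzero coefficients will satisfy

$$
|E_j|\le CY_j^{d/(d-1)}. \tag{9}
$$

This holds for $F_0=F$.

As long as some unblocked line contains at least one and at most $2|E_j|^{1/d}$ of the remaining points of $E_j$, assign these points and their coefficients to that line and remove them. Each line is used at most once. Let $E'$ be the set left at the end.

Every line meeting $E'$ is either blocked or contains more than $2|E'|^{1/d}$ of its points. In each direction, therefore, at most $Y_j+\frac12|E'|^{1-1/d}$ lines meet $E'$. The Loomis–Whitney inequality [19] states that $|E'|^{d-1}$ is at most the product of these $d$ numbers of lines. Hence

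$$
|E'|^{1-1/d}\le2Y_j .
$$

Let $F_{j+1}$ be the part of $F_j$ carried by $E'$, refined by (5). It satisfies (9) at level $j+1$, with a constant independent of $j$. At level $J$ the set $E'$ is empty, so all of $F$ has been assigned.

Write $c^\Lambda$ for the array assigned to $\Lambda$. By construction and (9),

$$
\sum_{\Lambda\text{ of level }j}\Big(\sum_ic_i^\Lambda\Big)^2\le2|E_j|^{1+1/d}\le CY_j^{(d+1)/(d-1)}. \tag{10}
$$

*The size of the solution:* An unblocked line $\Lambda$ has $M'\ge M_j/2$ unread pairs $(\Lambda,Q)$. For these pairs set $z_{\Lambda,Q,I}=\theta\hat c^\Lambda_I/(w_jM')$, and set all other coordinates equal to zero. Then $Az=\theta F$, and $z$ vanishes on every pair read. By (7), (8) and (10),

$$
\sum z_{\Lambda,Q,I}^2\le\sum_{j=0}^J\frac{C\theta^2\ell\,Y_j^{(d+1)/(d-1)}}{w_j^2M_jK_j^2}
\le C\theta^2\ell^{13}q^{(d+1)/(d-1)}\sum_{j=0}^JH_j^{2(k-1)/(d-1)-2r}.
$$

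The last exponent is nonnegative by hypothesis. Using $H_j\le CH$, $qH^{k-1}\asymp h^{d-1}$ and (6), we obtain

$$
\sum z_{\Lambda,Q,I}^2\le C\theta^2\ell^{14}qh^2H^{-2r}\le C\theta^2\ell^{14}h^{-2s}.
$$

Take $\theta=ch^s\ell^{-7}$ with $c$ small. Then every set read by $q$ runs is avoidable. Give each bin the laws of Lemma 6. By (8), condition (i) of Lemma 3 holds with $\eta=\Delta F$, and (1) shows that $g\in\mathcal G$. Condition (ii) holds when $(y,v)$ is assigned to the bin containing $y$. Condition (iii) follows from Lemma 6, with the variables of the other bins regarded as part of the seed. Hence $R_N^{\rm seq}\ge ch^{2(s-n)}\ell^{-14}$. ■

## 8. Discussion

The three regimes reflect the relative sizes of three lengths: the knot spacing $h$, the spacing $N^{-1/k}$ of a regular input design, and the accuracy $N^{-r/k}$ with which that design determines $g$. If $h$ is smaller than this accuracy, interpolation cannot locate the bin of an output, and independent sampling is optimal. If $h$ lies between the other two lengths, an approximation of $g$ on the whole input cube is the best use of the runs. If $h$ exceeds the input spacing, most input cubes are mapped into a single bin. Runs should then be concentrated near the preimages of the bin walls, which have to be found sequentially.

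Some cases are left open. We have no matching lower bound when $r\ge k/d$ and $2s+d<k+2r-2$, where the series in the proof of Lemma 5 diverges. Nor do we have one for sequential methods when $r(d-1)>k-1$. Simulators with $r<1$ or with discontinuities are not treated, and we do not know whether the remaining logarithms can be removed. The simulators of Lemma 5 have very small gradients on a large set, so Theorem 2 does not exclude faster rates under a nondegeneracy assumption such as that of [7].

Finally, our designs use the values of $r$, $s$ and $L$, and computations with $\tilde g$ are not charged. This accounting is suited to expensive simulators. For inexpensive ones, the total amount of arithmetic needed to attain these rates remains to be studied.

## Appendix A

### A volume preserving quarter turn

Maps of the following kind are standard in smooth ergodic theory [20]. We give a construction because Lemma 5 needs polynomial bounds on their derivatives.

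**LEMMA A1** *Let $0<\epsilon\le1/4$, and fix a permutation of the $k$ coordinates. There is a smooth volume preserving diffeomorphism of $[-1,1]^k$ that is the identity near the boundary and performs this permutation, up to signs, on $[-1+\epsilon,1-\epsilon]^k$. Its derivatives up to any fixed order are bounded by $C\epsilon^{-C}$, where $C$ depends only on $k$ and the order.*

*Proof* By composition, it suffices to produce a quarter turn in the plane of $z=(u_1,u_2)$. Let $p$ be the least even integer with $p\ge2/\epsilon$, and let $|z|_p$ be the $p$-norm. Write

$$
|(\cos t,\sin t)|_p^{-2}=\bar w\,(1+w(t)),
$$

where $w$ has mean zero. The left side lies in $[1,2]$, so $1\le\bar w\le2$ and $w\ge-1/2$. The function $w$ has period $\pi/2$. The $l$th derivative of $\cos^pt+\sin^pt$ is bounded in absolute value by $Cp^l$ times that function. Hence the derivatives of $w$ are bounded by powers of $p$.

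Fix a smooth function $\zeta$ that vanishes near zero, equals $J$ for $J\ge1/8$, and satisfies $0\le\zeta'\le3/2$. If $t$ is the polar angle of $z$, define $J$ and $\vartheta$ by

$$
\tfrac12|z|_2^2=J+\zeta(J)w(t),\qquad \vartheta=t+\zeta'(J)\int_0^tw .
$$

Since $1+\zeta'w\ge1/4$, these are coordinates on the punctured plane, and the area element is

$$
(1+\zeta'w)\,dJ\,dt=dJ\,d\vartheta .
$$

In a fixed neighbourhood of the origin they equal $\frac12|z|_2^2$ and $t$. On the rest of the square, the change of coordinates and its inverse have derivatives bounded by powers of $p$. A quarter turn fixes $J$ and adds $\pi/2$ to $\vartheta$. The quantity $\varrho=(2J/\bar w)^{1/2}$ increases along rays and equals $|z|_p$ whenever $|z|_p\ge1/2$.

Let $\chi$ be smooth and even, equal to one on $[0,1-\epsilon/2]$ and zero beyond $1-\epsilon/4$, with $|\chi^{(l)}|\le C\epsilon^{-l}$. Keep $J,u_3,\dots,u_k$ fixed and map

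$$
\vartheta\longmapsto\vartheta+\frac\pi2\,\chi(\varrho)\prod_{a=3}^k\chi(u_a).
$$

This map preserves volume. Near $z=0$ it is an ordinary rotation through an angle that depends smoothly on the other coordinates, so it is a smooth diffeomorphism with the stated bounds. It is the identity near the boundary of the cube and outside it, because $|z|_p\ge\max(|u_1|,|u_2|)$. On the inner cube, $|z|_p\le2^{1/p}(1-\epsilon)\le1-\epsilon/2$, so there it is the quarter turn. ■
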